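# GLOBAL CONVERGENCE OF MEHROTRA-TYPE INFEASIBLE INTERIOR POINT METHODS WITH A COMMON RATIO-TEST STEP FOR LINEAR PROGRAMMING WITH FREE VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for infeasible interior point methods confine the iterates to a neighborhood of a central path, whereas implementations usually move a fixed fraction of the way to the boundary. We prove that for linear programming with free variables the latter rule suffices, provided that the primal and dual step lengths are equal and the centering parameter has a positive lower bound, however small. The result covers the plain Newton direction, Mehrotra's predictor-corrector direction, and regularized inexact versions of both. From every positive starting point, and for every step fraction in $(0,1)$, the distance to the solution set tends to zero R-linearly whenever a solution exists. No strict feasibility, boundedness of the iterates or self-dual embedding is needed. For the plain Newton direction, the corresponding statement fails on a strictly feasible semidefinite program of order two.

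AMS Mathematics Subject Classification: 90C05, 90C22, 90C51.

Key words and phrases: infeasible interior point method, predictor-corrector, free variables, regularization, global convergence.

## 1. Introduction

A semidefinite program (SDP) with free variables has the form

$$\min\ C\bullet X+g^\top z\quad\text{s.t.}\quad \mathcal A\bullet X+Gz=b,\quad X\succeq0. \tag{1}$$

When all matrices are diagonal, (1) and its dual are the linear programs

$$\min\ c^\top x+g^\top z\quad\text{s.t.}\quad Ax+Gz=b,\quad x\ge0, \tag{2}$$

$$\max\ b^\top y\quad\text{s.t.}\quad A^\top y+s=c,\quad G^\top y=g,\quad s\ge0, \tag{3}$$

where $x,s\in\mathbb R^n$.

Liu, Gao and Wang [7] solve (1) by an infeasible interior point method that combines the regularization of Mészáros [10] and Anjos and Burer [1] with the inexact directions of Bellavia and Pieraccini [2]. Their step must pass three tests: the new point is well centered, its gap dominates its residuals, and the gap decreases sufficiently. Convergence is obtained when the iterates are bounded.

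Such tests go back to Kojima, Megiddo and Mizuno [5] and Zhang [19], and they persist in recent regularized methods [13]. The implementations of Lustig, Marsten and Shanno [8] and Mehrotra [9] instead obtain the step from a ratio test. Whether a ratio test alone gives convergence is an old question. The step rules of [6] use no neighborhood, but they modify the fixed-fraction rule and concern feasible iterates. The Mehrotra-type methods analyzed in [14, 18] use neighborhoods. There are also negative results: Cartis [3] showed that a closely related corrector can fail on linear programs, and Wächter and Biegler [17] showed that infeasible methods can stall on nonlinear programs.

In this paper we show that for (2)–(3) all three tests and the boundedness assumption can be dropped. We use a common primal and dual step length and a centering parameter bounded below by a positive constant. Mehrotra's corrector may be used or omitted. From any positive starting point, the residuals decrease to the smallest multiple of the initial residuals that is compatible with the sign constraints. If a solution exists, the iterates stay in a wide neighborhood by themselves and approach the solution set R-linearly (Theorem 3.1). To our knowledge this is the first convergence theorem for the infeasible method with this step rule, with or without the corrector. The constants depend on the data and the starting point, and no polynomial bound is claimed.

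The difficulty is that the primal and dual directions of an infeasible method are not orthogonal. Near the boundary, their inner product can reduce the gap at a rate of the same order as the centering term. We control it by comparing the iterate with points at the residual level where the method would stall, and by measuring the small products $x_is_i$ relative to the distance from that level. Polyhedrality is essential: Theorem 4.1 gives an SDP on which the uncorrected method stalls although every iterate is perfectly centered.

We close this section with some notation. Products, quotients, absolute values and inequalities of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. For a pair $w=(x,s)$ we put

$$\lambda=xs,\qquad V=x^\top s,\qquad \mu=V/n,$$

and $\lambda_{(1)}\le\dots\le\lambda_{(n)}$ are the ordered entries of $\lambda$. We assume throughout that $[A\ \ G]$ has full row rank and that $G^\top y=g$ is solvable.

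## 2. Search Directions

Let $(x,z,y,s)$ be a point with $x,s>0$ and residuals

$$r_p=b-Ax-Gz,\qquad r_c=c-A^\top y-s,\qquad r_d=g-G^\top y.$$

The Newton system with right-hand side $h$ is

$$A\Delta x+G\Delta z=r_p,\qquad A^\top\Delta y+\Delta s=r_c,\qquad G^\top\Delta y=r_d, \tag{4}$$

$$s\Delta x+x\Delta s=h. \tag{5}$$

Put $L=\{x: Ax\in\operatorname{range}G\}$, so that $L^\perp=\{A^\top y:G^\top y=0\}$. Since $\mathbb R^n=L\oplus (x/s)L^\perp$, the system is solvable and determines $\Delta w=(\Delta x,\Delta s)$ uniquely. We use the local norm

$$\|\Delta w\|_w^2=\sum_i\Big(\frac{s_i}{x_i}\Delta x_i^2+\frac{x_i}{s_i}\Delta s_i^2\Big).$$

Equation (5) alone implies

$$\Delta x_i\Delta s_i\le\frac{h_i^2}{4\lambda_i},\qquad \|\Delta w\|_w^2=\sum_i\frac{h_i^2}{\lambda_i}-2\Delta x^\top\Delta s. \tag{6}$$

As in [1, 7, 10], one may eliminate $\Delta x,\Delta s$ and regularize the free variables. With $M=A\operatorname{diag}(x/s)A^\top$ and $\delta>0$, this gives the nonsingular system

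$$M\Delta y+G\Delta z=r_p-A\big((h-xr_c)/s\big),\qquad G^\top\Delta y-\delta\Delta z=r_d. \tag{7}$$

We move the resulting error into equation (5), a device used for inexact solves in [11]. Given an approximate solution of (7), proceed as follows.

1. Project $\Delta y$ onto $\{\Delta y: G^\top\Delta y=r_d\}$.
2. Set $\Delta s=r_c-A^\top\Delta y$ and $\Delta x=(h-x\Delta s)/s$.
3. Project $(\Delta x,\Delta z)$ onto the solutions of the first equation in (4).

The matrices of both projections are independent of the iterate, and the result satisfies (4) exactly.

The error in (5) can be made as small as desired. Indeed, let $(\Delta y,\Delta z)$ solve (7), and let $(\Delta y_0,\Delta z_0)$ solve it for $\delta=0$. Subtracting the two systems gives

$$(\Delta y-\Delta y_0)^\top M(\Delta y-\Delta y_0)+\delta\,\Delta z^\top(\Delta z-\Delta z_0)=0,$$

so $\|\Delta z\|\le\|\Delta z_0\|$. Hence both corrections, and the error in (5), are $O(\delta)$ at a fixed iterate. Any positive tolerance is therefore met when $\delta$ is small and (7) is solved accurately enough.

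## 3. Algorithm and Convergence

We omit the index $k$ when possible and mark quantities of the next iterate by $+$.

**Algorithm 3.1**

*Initial Step.* Choose $\tau\in(0,1)$, $0<\sigma_-\le\sigma_+<1$, and tolerances $\varepsilon_k\in(0,\sigma_-/2]$ with $\varepsilon_k\to0$. Choose any $(x^0,z^0,y^0,s^0)$ with $x^0,s^0>0$.

*Iterative Step.* For $k=0,1,\dots$ do the following.

(a) Find a predictor direction that satisfies (4) and

$$s\Delta x^a+x\Delta s^a=-\lambda+f^a,\qquad |f^a|\le\varepsilon_k\lambda .$$

Let $\alpha^a$ be the largest number in $[0,1]$ with $w+\alpha^a\Delta w^a\ge0$, and let $\mu^a$ be the value of $\mu$ at that pair.

(b) Choose $\omega\in[0,1]$ and $\sigma$ with $\sigma_-\le\sigma\le\max\{\sigma_+,\mu^a/\mu\}$. Find a direction that satisfies (4) and

$$s\Delta x+x\Delta s=q:=\sigma\mu e-\lambda-\omega\,\Delta x^a\Delta s^a+f,\qquad |f|\le\varepsilon_k\mu e .$$

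(c) Let $\bar\alpha=\sup\{\alpha:w+\alpha\Delta w\ge0\}$. Move all variables along the direction of (b) with step length $\alpha_k=\min\{1,\tau\bar\alpha\}$.

**Remark 3.1.** With $\omega=0$ and a fixed $\sigma$, step (a) can be skipped and we obtain the basic infeasible primal-dual method. With $\omega=1$ and $\sigma=\max\{\sigma_-,(\mu^a/\mu)^3\}$, we obtain Mehrotra's method with a common fixed-fraction step and a floor on $\sigma$. Exact directions are allowed, and so are the directions of Section 2.

Put $\nu_k=\prod_{i<k}(1-\alpha_i)$. By (4), the residuals at iteration $k$ are $\nu_k$ times the initial ones. Fix a solution $(x^f,z^f,y^f,s^f)$ of the linear equations in (2)–(3), ignoring signs, and let

$$\bar x=x^0-x^f,\quad \bar s=s^0-s^f,\quad P_\nu=x^f+\nu\bar x+L,\quad D_\nu=s^f+\nu\bar s+L^\perp .$$

A pair in $P_\nu\times D_\nu$ is said to have *level* $\nu$. Thus $w^k$ has level $\nu_k$, and a full step along either direction leads to level $0$.

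Let $\underline\nu$ be the least level in $[0,1]$ that contains a nonnegative pair. It exists because projections of polyhedra are closed. By duality, $\underline\nu=0$ if and only if (2) has an optimal solution.

The first lemma restates the orthogonality relation that is standard in the analysis of infeasible methods [5, 19].

**Lemma 3.1.** *For a pair of level $\nu$, define $\kappa=\bar x^\top s+\bar s^\top x-\nu\,\bar x^\top\bar s$. Any two pairs of levels $\nu,\nu'$ satisfy*

$$(x-x')^\top(s-s')=(\nu-\nu')(\kappa-\kappa'). \tag{8}$$

*Proof.* The vectors $x-x'-(\nu-\nu')\bar x\in L$ and $s-s'-(\nu-\nu')\bar s\in L^\perp$ are orthogonal. Expand their inner product. □

**Lemma 3.2** ([15, 16]). *There is a constant $\chi$, depending only on $L$, such that $x,s>0$, $p\in L$, $p'\in L^\perp$ and $sp+xp'=h$ imply*

$$\|p\|\le\chi\|h/s\|,\qquad \|p'\|\le\chi\|h/x\|.$$

This is the theorem of Stewart and Todd that $B(B^\top DB)^{-1}B^\top D$ is bounded over all positive diagonal $D$ when $B$ has full column rank, applied to bases of $L$ and $L^\perp$. We also use Hoffman's bound [4]: the distance from a point to the solution set of a consistent system of linear equations and inequalities is at most a constant times its violation of the system.

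Below, $C$ and $\gamma$ denote positive constants that are independent of $k$ and may change from line to line.

**Lemma 3.3.** *Fix a level $\nu_*$ and a number $R\ge1$. There are $C,t_0>0$ with the following property. For every positive pair of level $\nu_*+t$ with $0\le t\le t_0$, there exist $\check x\in t\bar x+L$ and $\check s\in t\bar s+L^\perp$ such that*

$$|\check x|\le Cx,\qquad|\check s|\le Cs,\qquad\|\check x\|+\|\check s\|\le Ct .$$

*Moreover, $\check x_i=x_i$ if $x_i\le Rt$, and $\check s_i=s_i$ if $s_i\le Rt$.*

*Proof.* Let $I=\{i:x_i\le Rt\}$. The point $x-t\bar x$ lies in $P_{\nu_*}$, and its components in $I$ are $O(t)$. The projection of $P_{\nu_*}$ onto the coordinates $I$ is an affine subspace, so it either contains the origin or has positive distance from it. There are finitely many sets $I$. Hence, for small $t_0$, this projection contains the origin and equals the projection of $L$.

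Consequently there is $p\in L$ with $p_I=(x-t\bar x)_I$ and $\|p\|\le Ct$. Put $\check x=t\bar x+p$. Then $\check x_I=x_I$, and $|\check x_i|\le Ct\le Cx_i$ for $i\notin I$. The construction of $\check s$ is the same. □

**Lemma 3.4.** *Let $\eta=1-\tau$. At every iteration, $\mu^a\le(1-\alpha^a/4)\mu$, so that $\sigma\le1$, and*

$$w^+\ge\eta w,\qquad \lambda^+\ge\eta(\lambda+\alpha q),\qquad q_i\ge\tfrac12\sigma_-\mu-2\lambda_i, \tag{9}$$

$$V^+=V+\alpha e^\top q+\alpha^2\Delta x^\top\Delta s,\qquad \alpha^2\Delta x^\top\Delta s=-\alpha\nu(\kappa^+-\kappa), \tag{10}$$

$$|\Delta x_i^a\Delta s_i^a|\le C\big(V+\|w\|^2/\lambda_i\big). \tag{11}$$

*Proof.* We have $\Delta x_i^a/x_i+\Delta s_i^a/s_i\le-1/2$. The arithmetic-geometric mean inequality then gives $\mu^a\le(1-\alpha^a/4)^2\mu$.

The first inequality in (9) follows from the step rule, and the second from $(x^+-\eta x)(s^+-\eta s)\ge0$. The third holds because $\Delta x_i^a\Delta s_i^a\le\lambda_i$ by (6). The first equation in (10) is an expansion of $V^+$, and the second is (8).

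For (11), use linearity to split $\Delta w^a$ into three parts. The first lies in $L\times L^\perp$ and has right-hand side $-\lambda+f^a$ in (5). Its local norm is at most $2\sqrt V$ by (6).

The second part $(u,u')$ satisfies $u\in-\nu\bar x+L$, $u'\in L^\perp$ and $su+xu'=0$. Lemma 3.2, applied to $(u+\nu\bar x,u')$, gives $\|u\|\le C$. Hence

$$\sqrt{x_i/s_i}\,|u_i'|=\sqrt{s_i/x_i}\,|u_i|\le Cs_i/\sqrt{\lambda_i}.$$

The third part carries the dual residual and is bounded symmetrically. Thus $\sqrt{s_i/x_i}\,|\Delta x_i^a|$ and $\sqrt{x_i/s_i}\,|\Delta s_i^a|$ are both at most $C(\sqrt V+\|w\|/\sqrt{\lambda_i})$, which proves (11). □

We now show that the method cannot stall. Suppose, for contradiction, that

$$\nu_*:=\lim\nu_k>\underline\nu. \tag{12}$$

Then $0<\alpha_k<1$ for all $k$. Put

$$t_k=\nu_k-\nu_*>0,\qquad \theta_k=1-t_{k+1}/t_k\in(0,1).$$

Since $t_k\to0$,

$$\alpha_k\nu_k=\theta_kt_k,\qquad \sum_{l\ge k}\alpha_l\le t_k/\nu_*,\qquad \sum_k\theta_k=\infty. \tag{13}$$

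Take convex combinations of $w^0$ with a nonnegative pair of level $\underline\nu$. They give, at each level in $[\nu_*,1]$, a pair $\hat w$ whose components are bounded above and away from zero, uniformly in the level. At level $\nu_k$, equation (8) reads $\hat s^\top x+\hat x^\top s=V+\hat x^\top\hat s$. Therefore

$$\|w^k\|+|\kappa_k|\le C(V_k+1). \tag{14}$$

**Proposition 3.1.** *If (12) holds, then $\inf_kV_k>0$.*

*Proof.* For $I\subseteq\{1,\dots,n\}$, consider the levels in $[\nu_*,1]$ that contain a nonnegative pair with $x_i=0$ for $i\in I$ and $s_i=0$ for $i\notin I$. They form a closed interval, possibly empty. By linear programming duality, these finitely many intervals cover $[\nu_*,1]$. So one of them contains both $\nu_*$ and some $\nu'>\nu_*$.

Let $w^*$ and $w'$ be corresponding pairs of levels $\nu_*$ and $\nu'$. They satisfy $(x^*-x')^\top(s^*-s')=0$, so by (8) they have the same value $\kappa^*$ of $\kappa$. For the current iterate put

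$$d=\kappa-\kappa^*,\qquad v=V/t,\qquad \ell=x^\top s^*+s^\top x^*\ge0.$$

Applying (8) to $w,w'$ gives $-(\nu'-\nu)d\le V$, so $d\ge-Ctv$ for large $k$. Applying it to $w,w^*$ gives $d=v-\ell/t$. Also, $\ell^+/t^+\ge\eta\ell/t$ by (9). Hence

$$\kappa^+-\kappa=d^+-d\le v^+-\eta(v-d)-d\le v^+-\eta v+Ctv .$$

Insert this into (10), use $e^\top q\ge-2V$ and $V^+=(1-\theta)tv^+$, and divide by $t$. The terms $\theta v^+$ cancel, leaving

$$v^+\ge(1-2\alpha+\eta\theta-C\theta t)\,v\ge(1+\eta\theta/2)\,v$$

for large $k$, because $\alpha\le\theta t/\nu_*$. By (13), $V_k/t_k\to\infty$.

On the other hand, (10) and (14) give $V^+\ge V-C\alpha(V+V^++1)$, and hence $V^+\ge(1-C\alpha)V-C\alpha$. By (13), for large $k$ and all $l\ge k$,

$$V_l\ge V_k/2-Ct_k .$$

The right-hand side is positive when $k$ is large. □

**Proposition 3.2.** *If (12) holds, then $\{w^k\}$ is bounded. Moreover, there is a nonempty proper index set $J$ such that, for large $k$, the sum $W=\sum_{i\in J}\lambda_i$ satisfies $W\le Ct$ and*

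$$\lambda_i\ge\gamma V,\qquad \lambda_i^+\le(1+C\alpha)\lambda_i\qquad(i\notin J), \tag{15}$$

$$\sum_{i\in J}\lambda_i^+\ge W+\alpha\big(\tfrac12\sigma_-\mu-2W-C\alpha V\big)-\alpha\nu(\kappa^+-\kappa). \tag{16}$$

*Proof.* By Proposition 3.1, (14) and (11),

$$\|w\|+|\kappa|\le CV,\qquad |q_i|\le CV^2/\lambda_i. \tag{17}$$

We first bound the growth of $V$ in one step. Take $\check w=(\check x,\check s)$ from Lemma 3.3 with $R=1$. The pair $\Delta w^a+(\nu/t)\check w$ lies in $L\times L^\perp$ and satisfies (5) with $|h|\le C\lambda/t$. Lemma 3.2 gives $\|\Delta w^a\|\le C\|w\|/t$. By (8),

$$\Delta x^{a\top}\Delta s^a=-\nu\big(\bar x^\top\Delta s^a+\bar s^\top\Delta x^a+\nu\,\bar x^\top\bar s\big).$$

Since $\alpha\le t/\nu_*$, it follows that $\alpha e^\top q\le CV$. Now (10) gives $V^+\le CV+C\alpha V^+$. Thus, for large $k$,

$$V^+\le CV,\qquad \alpha^2|\Delta x^\top\Delta s|\le C\alpha V. \tag{18}$$

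Next we show that $\liminf\lambda_{(1)}/V=0$. As $\alpha<1$, some component of $w$ decreases by exactly the fraction $\tau$, so $\alpha^2\|\Delta w\|_w^2\ge\tau^2\lambda_{(1)}$. If $\lambda_{(1)}/V$ were bounded away from zero, then (6), (17) and (18) would give $\alpha^2\|\Delta w\|_w^2\le C\alpha V$. These two bounds are incompatible with $\alpha\to0$.

Let $j$ be the largest integer with $\liminf\lambda_{(j)}/V=0$. Then $1\le j<n$ and $\lambda_{(j+1)}\ge\gamma V$. Let $J_k$ index the $j$ smallest products, with ties broken arbitrarily, and let $W_k$ be their sum.

For $i\notin J_k$, (17) and (6) give $|q_i|\le C\lambda_i$ and $\Delta x_i\Delta s_i\le C\lambda_i$. This proves (15) with $J=J_k$. Inequality (16) with $J=J_k$ then follows from (9), (10) and

$$\sum_{i\in J_k}\lambda_i^+=W+\alpha\sum_{i\in J_k}q_i+\alpha^2\Delta x^\top\Delta s-\alpha^2\sum_{i\notin J_k}\Delta x_i\Delta s_i .$$

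It remains to show that $J_k$ stabilizes. Put $\rho_k=W_k/(V_k-W_k)$, and note that $V_k-W_k\ge V_k/n$.

- If $J_{k+1}=J_k$, then (15), (16) and (18) give $\rho_{k+1}\ge\rho_k-C\alpha_k$.
- If $J_{k+1}\ne J_k$, then $J_{k+1}$ contains an index outside $J_k$. Hence $W_{k+1}\ge\eta^2\lambda^k_{(j+1)}$, and $\rho_{k+1}\ge\gamma$ by (18).

Consequently $\rho_l\ge\min\{\rho_k,\gamma\}-Ct_k$ for large $k$ and all $l\ge k$. Since $\liminf\rho_l=0$, we obtain $\rho_k\le Ct_k$ for large $k$. The second case therefore occurs only finitely often, and $J_k$ is eventually a fixed set $J$.

By (15) and (13), the products outside $J$ are bounded. Hence $V_k$ and $w^k$ are bounded, and $W_k\le Ct_k$. □

**Proposition 3.3.** *The levels satisfy $\nu_k\to\underline\nu$.*

*Proof.* Clearly $\nu_k\ge\underline\nu$. Suppose that (12) holds, and take $J$ and $W$ from Proposition 3.2. Choose an accumulation point $w^\circ$ of the iterates along a subsequence on which $\kappa_k$ tends to

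$$\kappa^\circ:=\liminf_k\kappa_k.$$

This pair is nonnegative, has level $\nu_*$, and satisfies $\lambda_i^\circ=0$ for $i\in J$.

For $i\notin J$, (15) and (13) give $\lambda_i^\circ\le\lambda_i^k+Ct_k$. By (9), (10) and boundedness, $V^+\ge V-C\alpha$. Hence

$$\sum_{i\notin J}\lambda_i^\circ\ge V_k-Ct_k\ge\sum_{i\notin J}\lambda_i^k-Ct_k .$$

Together these inequalities give $|\lambda_i^k-\lambda_i^\circ|\le Ct_k$ for every $i\notin J$.

For all $i$, the arithmetic-geometric mean inequality yields

$$(x_i-x_i^\circ)(s_i-s_i^\circ)\le\big(\sqrt{\lambda_i}-\sqrt{\lambda_i^\circ}\big)^2 .$$

Outside $J$ the products are bounded away from zero, so there the right-hand side is $O(t^2)$. Summing over $i$ and using (8), we obtain

$$t_k(\kappa_k-\kappa^\circ)\le W_k+Ct_k^2 .$$

Put $u=W/t$. Use the last inequality at $k+1$, and use $\kappa_k\ge\kappa^\circ-o(1)$ at $k$. This gives

$$\kappa^+-\kappa\le u^++o(1).$$

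Now substitute in (16). Since $W^+=(1-\theta)tu^+$ and $\alpha\ge\alpha\nu=\theta t$, the terms $\theta u^+$ cancel and

$$u^+\ge u+\theta\big(\tfrac12\sigma_-\mu-o(1)\big).$$

By Proposition 3.1 and (13), $u_k\to\infty$. This contradicts $W_k\le Ct_k$. □

From now on let $\underline\nu=0$, so that $\nu_k\to0$. Let $H$ be the set of indices $i$ such that $x_i=0$ on the whole feasible set of (2). Define $H'$ in the same way for $s$ and (3). Hoffman's bound gives a constant $R\ge1$ with

$$x_i\le R\nu\quad(i\in H),\qquad s_i\le R\nu\quad(i\in H').$$

Choose a feasible pair whose $x$-part is positive outside $H$ and whose $s$-part is positive outside $H'$. Combining it with $w^0$ as in the derivation of (14) gives, for large $k$,

$$s_i\le C(V+1)\quad(i\notin H),\qquad x_i\le C(V+1)\quad(i\notin H'). \tag{19}$$

For large $k$, let $\check x,\check s$ be given by Lemma 3.3 with $\nu_*=0$, $t=\nu$ and this $R$. For either direction of the algorithm, with right-hand side $h$ in (5), we have

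$$p:=\Delta x+\check x\in L,\qquad p':=\Delta s+\check s\in L^\perp,\qquad |sp+xp'-h|\le C\lambda. \tag{20}$$

**Proposition 3.4.** *If $\underline\nu=0$, then $\lambda_{(1)}\ge\gamma\mu$ and $|\Delta w^a|+|\Delta w|\le Cw$ for all $k$. In particular, $\alpha$, $\alpha^a$ and $1-\sigma$ are bounded away from zero.*

*Proof.* It suffices to consider large $k$. Applying (6) to $(p,p')$ gives, for either direction,

$$\|\Delta w\|_w^2\le C\Big(V+\sum_ih_i^2/\lambda_i\Big). \tag{21}$$

Thus $\|\Delta w^a\|_w^2\le CV$, and consequently $|q_i|\le C\mu$.

For the direction of step (b), write

$$\Delta x_i\Delta s_i=p_ip_i'-\check x_i\Delta s_i-\check s_i\Delta x_i-\check x_i\check s_i. \tag{22}$$

Since $\alpha\Delta w\ge-w$, we have $x_i|\alpha\Delta s_i|+s_i|\alpha\Delta x_i|\le\alpha q_i+4\lambda_i$. With (20) and (6), this yields

$$\lambda_i^+=\lambda_i+\alpha q_i+\alpha^2p_ip_i'+O(\alpha\lambda_i+\alpha^2\mu),\qquad \sum_ip_ip_i'=0,\qquad p_ip_i'\le\frac{C\mu^2}{\lambda_i}. \tag{23}$$

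Summing over $i$ gives $\mu^+\le(1+C\alpha)\mu$.

We prove by downward induction on $j$ that $\lambda_{(j)}/\mu$ is bounded away from zero. This is clear for $j=n$. Suppose that $\lambda_{(j+1)}\ge\beta\mu$ for some $\beta>0$. Let $J_k$ index the $j$ smallest products, and put $U_k=\sum_{i\in J_k}\lambda_i/\mu$. By (9) and (23), with $C$ depending on $\beta$,

$$\frac1\mu\sum_{i\in J_k}\lambda_i^+\ge(1-C\alpha)U+\alpha\big(\tfrac12\sigma_--C\alpha\big).$$

Fix $\gamma_1\in(0,\sigma_-/8]$ so small that the right-hand side is at least $(\mu^+/\mu)U$ whenever $U,\alpha<\gamma_1$. There are three cases.

- If $J_{k+1}\ne J_k$ or $U\ge\gamma_1$, then $\lambda^+\ge\eta^2\lambda$ gives $U^+\ge\eta^2\min\{\beta,\gamma_1\}/(1+C)$.
- If $J_{k+1}=J_k$, $U<\gamma_1$ and $\alpha\ge\gamma_1$, then $q_i\ge\sigma_-\mu/4$ on $J_k$. By (9), $U^+\ge\eta\gamma_1\sigma_-/(4+4C)$.
- If $J_{k+1}=J_k$ and $U,\alpha<\gamma_1$, then $U^+\ge U$.

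Thus $U^+\ge\min\{U,\gamma\}$. Since $\lambda_{(j)}/\mu\ge U/j$, the induction is complete.

By (21), both directions now have squared local norm at most $C\lambda_{(1)}$. Hence $|\Delta w^a|+|\Delta w|\le Cw$, and the step lengths are bounded away from zero. Finally, $1-\sigma\ge\min\{1-\sigma_+,\alpha^a/4\}$ by Lemma 3.4. □

**Proposition 3.5.** *If $\underline\nu=0$, then $V_{k+1}\le(1-\gamma)V_k+C\nu_k$ for large $k$.*

*Proof.* Put $E=\varepsilon_kV+\nu(V+1)$, and consider either direction with the notation of (20).

On $H$ we have $p_i=\Delta x_i+x_i$, which is $O(\nu)$ by Proposition 3.4. As $p\in L$, there is $\tilde p\in L$ with $\tilde p_H=p_H$ and $\|\tilde p\|\le C\nu$. Then $s^\top\tilde p=(s^f+\nu\bar s)^\top\tilde p=O(\nu)$, so (19) gives $\sum_{i\in H}s_ip_i=O(E)$. By (5),

$$\sum_{i\in H}x_i\Delta s_i=\sum_{i\in H}(h_i+\lambda_i)+O(E). \tag{24}$$

By (19) and Proposition 3.4, the left-hand side differs from $\check x^\top\Delta s$ by $O(E)$. The symmetric statements hold for $H'$. Summing (22) over $i$ therefore gives

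$$\Delta x^\top\Delta s=-\sum_{i\in H}(h_i+\lambda_i)-\sum_{i\in H'}(h_i+\lambda_i)+O(E). \tag{25}$$

For the predictor, $h+\lambda=f^a$. Hence both $\Delta x^{a\top}\Delta s^a$ and $\sum_{i\in H}x_i\Delta s_i^a$ are $O(E)$. Moreover,

$$\Delta x_i^a\Delta s_i^a=-x_i\Delta s_i^a+f_i^a\frac{\Delta s_i^a}{s_i}-\frac{x_i}{s_i}(\Delta s_i^a)^2\le-x_i\Delta s_i^a+C\varepsilon_k\lambda_i .$$

Thus $\sum_{i\in H}\Delta x_i^a\Delta s_i^a\le CE$, and likewise for $H'$.

For the direction of step (b), $q_i+\lambda_i\ge-\omega\Delta x_i^a\Delta s_i^a$. So (25) gives $\Delta x^\top\Delta s\le CE$. By (10),

$$V^+\le\big(1-\alpha(1-\sigma)\big)V+CE .$$

The assertion follows from Proposition 3.4, since $\varepsilon_k$ and $\nu_k$ tend to zero. □

We can now state the main result.

**Theorem 3.1.** *Suppose that $[A\ \ G]$ has full row rank and $G^\top y=g$ is solvable. Apply Algorithm 3.1 to (2)–(3) from any point with $x^0,s^0>0$. Then $\nu_k\to\underline\nu$. In particular, $\nu_k\to0$ if and only if (2) has an optimal solution. In that case:*

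*(i) $\inf_k\alpha_k>0$ and $\inf_k\min_ix_i^ks_i^k/\mu_k>0$;*

*(ii) the residuals, the gap $V_k$, and the distance from $(x^k,z^k,y^k,s^k)$ to the primal-dual solution set all tend to zero R-linearly.*

*Proof.* The first assertion is Proposition 3.3, and (i) is Proposition 3.4. By (i), $\nu_k$ decreases geometrically, and so do the residuals. Proposition 3.5 then shows that $V_k\to0$ R-linearly.

Let $(x^*,s^*)$ be an optimal pair. Both it and $(x-\check x,s-\check s)$ have level $0$, so (8) gives

$$x^\top s^*+s^\top x^*=(x-\check x)^\top(s-\check s)+\check x^\top s^*+\check s^\top x^*\le C(V+\nu).$$

The solution set is described by the constraints of (2)–(3) together with $x^\top s^*+s^\top x^*\le0$. By Hoffman's bound, the distance from the iterate to this set is at most $C(V_k+\nu_k)$. □

## 4. The Semidefinite Case

Theorem 3.1 does not extend to (1). Muramatsu and Vanderbei [12] showed that feasible affine-scaling methods, which have no centering term, can fail for SDP. The failure below is caused by infeasibility, as in [17], and occurs for every choice of centering parameters.

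Consider the problem

$$\min\ X_{11}\quad\text{s.t.}\quad X_{22}=1,\quad X_{12}=\beta,\quad X\succeq0 \tag{26}$$

of order two. Its dual slack matrices are all $S\succeq0$ with $S_{11}=1$. Both problems are strictly feasible.

**Theorem 4.1.** *Let $\tau\in(0,1)$, $\beta>1+2/\tau$ and $\sigma_k\in[0,1]$. Apply to (26) the infeasible method with exact uncorrected Newton directions and common step length $\min\{1,\tau\bar\alpha\}$, where $\bar\alpha$ is the step to the boundary of the cone. Use either the symmetrization of [7] or that of Nesterov and Todd, and start from the dual feasible point with $X_0=S_0=I$. Then $X_kS_k=\mu_kI$ for all $k$ and $\mu_k\to0$, but $X_k$ converges to an infeasible matrix.*

*Proof.* Suppose that

$$X=\begin{pmatrix}a&u\\u&1\end{pmatrix},\qquad S=\begin{pmatrix}1&-u\\-u&a\end{pmatrix},\qquad \mu=a-u^2\in(0,1],\qquad r=\beta-u>1,$$

as is the case initially. Then $XS=\mu I$. Put

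$$\Delta a=2ur-(1-\sigma)\mu,\qquad \Delta X=\begin{pmatrix}\Delta a&r\\r&0\end{pmatrix},\qquad \Delta S=\begin{pmatrix}0&-r\\-r&\Delta a\end{pmatrix}.$$

This direction satisfies the linear Newton equations and $X\Delta S+\Delta XS=(\sigma-1)\mu I$. It therefore solves both symmetrized systems, whose solutions are unique.

A step of length $\alpha$ preserves the form of $X$ and $S$, and their common determinant becomes

$$\mu-\alpha(1-\sigma)\mu-\alpha^2r^2.$$

Hence $\bar\alpha(1-\sigma)\mu+\bar\alpha^2r^2=\mu$, and $\bar\alpha\le\sqrt\mu/r<1$. The step is therefore $\tau\bar\alpha$, which gives

$$0<\mu^+\le(1-\tau^2)\mu,\qquad 0\le u^+-u\le\tau\sqrt\mu .$$

By induction,

$$u_k\le\tau\sum_{i\ge0}(1-\tau^2)^{i/2}\le 2/\tau,$$

so the condition $r>1$ persists. Thus $\mu_k\to0$, and $u_k$ converges to a limit smaller than $\beta-1$. Since $a_k=\mu_k+u_k^2$, the matrices $X_k$ converge, and their limit violates $X_{12}=\beta$. □

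**Remark 4.1.** These iterates are bounded and perfectly centered, and they satisfy $\mu^+\le(1-\alpha(1-\sigma))\mu$. Hence the test of [7] that ties the gap to the residuals cannot simply be deleted for SDP. Theorem 4.1 makes no claim about the corrected direction. For linear programming, our analysis does not cover unequal primal and dual step lengths or the case $\sigma_-=0$.
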